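# Shattering Dimension and the Complexity of Nonconvex Nonsmooth Stochastic Compositional Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

The known rates for finding $(\delta,\epsilon)$-Goldstein stationary points of a Lipschitz stochastic composition grow polynomially with the dimension $d$. We ask which outer functions force this growth. For outer functions that average a known Lipschitz loss $h$, we introduce an index $V\le d$, built from the fat-shattering dimension of the translates of $h$ over a polynomially bounded range.

We give a gradient-free method, not computationally efficient in general, that makes $\tilde O((1+V)\delta^{-3}\epsilon^{-5})$ inner queries plus a polynomial term of order $\delta^{-1}$. Under additive noise it needs only $\tilde O((1+V)\delta^{-2}\epsilon^{-4})$ samples. Conversely, suppose that $h$ is strictly differentiable almost everywhere, $V$ is superlogarithmic, and the inner Lipschitz constant may be polynomial in $d$. Then every algorithm with polynomially many queries needs $\tilde\Omega(V\delta^{-2}\epsilon^{-2})$ samples, even with gradients. In this setting $V$ therefore determines the dimension dependence of the additive-noise sample complexity, loss by loss.

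For mixtures of ridge functions, we also give a first-order method whose total query complexity is polylogarithmic in $d$ under general noise. For normalized $\ell_p$ losses, such a complexity is possible if and only if $p\le2$.

## 1 Introduction

We study the stochastic compositional optimization (SCO) problem

$$\min_{x\in\mathbb R^d}\Phi(x)\triangleq f(g(x)),\qquad g(x)=\mathbb E_\zeta[G(x;\zeta)],\qquad f(y)=y_0+\frac1J\sum_{j=1}^Jh_t(y_j).\tag{1}$$

Here $h:\mathbb R^m\to\mathbb R$ is a known 1-Lipschitz loss, and $h_t(y)=t\,h(y/t)$ is this loss at scale $t>0$. The components $G(\cdot;\zeta)$ are Lipschitz and may be nonconvex and nonsmooth. With $J=t=1$ and $g_0=0$, the formulation covers every 1-Lipschitz outer function. Larger $J$ covers objectives such as the robust Bellman residual in [1].

Liu, Luo and Low [1] showed that $O(d^{3.5}\delta^{-3}\epsilon^{-5})$ function queries find a $(\delta,\epsilon)$-Goldstein stationary point of a Lipschitz composition. They asked for lower bounds and for better algorithms. Most of their dependence on $d$ comes from the inner batch size $\Theta(d^2\delta^{-2}\epsilon^{-2})$, because randomized smoothing amplifies the error in $g$ by a power of $d$. By contrast, dimension-free sample bounds are known for smooth compositions [2, 3] and for nonsmooth problems without composition [8].

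We show that the need for a large batch is governed by a combinatorial property of the loss. Roughly, the index $V$ is the largest value of $\gamma^2n$ such that translates of $h$ shatter $n\le d$ points of the unit ball with margin $\gamma$. We prove an upper bound in terms of $V$ for every loss, and a lower bound for every regular loss with a large enough index.

Up to logarithms, the index is at most a constant for scalar losses and for the Euclidean norm. It is $\min\{d,m\}$ for the maximum, and $d^{1-2/p}$ for the $\ell_p$ norm when $p>2$ and $m\ge d$. It can be of order $d$ for a norm within ten percent of the Euclidean norm. Table 1 summarizes the results.

**Table 1.** Dependence on $d,m,\delta,\epsilon$. Our methods assume that $f$ is known, whereas [1] allows a stochastic oracle for $f$. The lower bounds concern algorithms with polynomially many queries.

| Setting | Complexity | Reference |
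|---|---|---|
| Any loss, zeroth order | $O(d^{3.5}\delta^{-3}\epsilon^{-5})$ queries | [1] |
| Any loss, zeroth order | $\tilde O((1+V)\delta^{-3}\epsilon^{-5})+\delta^{-1}\mathrm{poly}(d,m,\epsilon^{-1})$ queries | Theorem 4.3 |
| Any loss, additive noise | $\tilde O((1+V)\delta^{-2}\epsilon^{-4})$ samples | Theorem 4.3 |
| Ridge mixtures, first order | $\delta^{-3}\mathrm{poly}(\log d,\epsilon^{-1})$ queries | Theorem 4.4 |
| Regular loss, superlogarithmic $V$, polynomial inner Lipschitz constant | $\tilde\Omega(V\delta^{-2}\epsilon^{-2})$ samples | Theorem 5.1 |
| $\ell_p$ norm, $p>2$, $m\ge d$ | $\tilde\Omega(d^{1-2/p}\delta^{-2}\epsilon^{-2})$ samples | Theorem 5.3 |

## 2 Related Work

We review work on compositional problems and on nonsmooth stationarity, and identify the tools that we borrow.

### 2.1 Stochastic Compositional Optimization

Wang et al. [2] and Ghadimi et al. [3] established rates for smooth compositions. Ruszczyński [4] proved asymptotic convergence in a nonsmooth setting. Finite-time results are also available under weak convexity [5], and for a smooth inner map with a structured outer function [6]. The closest work is [1], whose assumptions on the inner function we adopt. We are not aware of an earlier result that relates the complexity of this problem to a shattering dimension.

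### 2.2 Non-Asymptotic Analysis of Nonconvex Nonsmooth Optimization

Zhang et al. [7] obtained finite-time Goldstein stationarity by sampling gradients along segments. Cutkosky et al. [8] reduced the problem to online learning. Our outer loop combines these two ideas. Gradient-free rates appear in [9, 10], first-order lower bounds in [11], and inexact function values are treated in [12].

Hiding a slope inside a thin slab is a known device for lower bounds under adversarial errors [13, 14]. Our lower bound has to produce that slope from a prescribed loss. Our upper bounds use matrix multiplicative weights [15], an entropy bound of Mendelson and Vershynin [16], and a greedy construction of the kind used for reduced bases [17].

## 3 Preliminaries

This section gives the model, the smoothing identities and the definition of the index.

### 3.1 Notations and Assumptions

We write $\mathbb B_r(x)$ for a closed Euclidean ball, and $c,C$ for positive absolute constants that may change between occurrences. We take $d\ge2$. The inner space $\mathbb R\times(\mathbb R^m)^J$ carries the Euclidean norm $\|y\|^2=y_0^2+J^{-1}\sum_j\|y_j\|^2$, so $f$ is $\sqrt2$-Lipschitz. For $Q\succeq0$, define the ellipsoid

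$$\mathcal E(Q)=\{q:\langle q,u\rangle^2\le u^\top Qu\ \text{ for all }u\}.$$

**Assumption 3.1.** Each $G(\cdot;\zeta)$ is $L_g(\zeta)$-Lipschitz, with $\mathbb E L_g(\zeta)^2\le G_g^2$. Moreover, $\mathbb E\|G(x;\zeta)-g(x)\|^2\le\sigma_0^2$ for every $x$.

**Assumption 3.2.** The objective $\Phi$ is $L$-Lipschitz, and $\Phi(x_0)-\inf\Phi\le R$.

The choice $L=\sqrt2G_g$ is always valid, so in the upper bounds we assume $\epsilon\le L\le\sqrt2G_g$. The noise is *additive* if $G(x;\zeta)-g(x)$ does not depend on $x$.

An algorithm knows $f$ and the parameters. It draws independent *samples* $\zeta$ and may reuse them. A zeroth-order *query* returns $G(x;\zeta)$ for a chosen point and a drawn sample. A first-order query also returns the Jacobian, if it exists.

### 3.2 Convergence Criteria

Let $\partial\Phi$ be the Clarke subdifferential, and let $\partial_\delta\Phi(x)=\operatorname{conv}\bigcup_{x'\in\mathbb B_\delta(x)}\partial\Phi(x')$. A point $x$ is *$(\delta,\epsilon)$-Goldstein stationary* if $\operatorname{dist}(0,\partial_\delta\Phi(x))\le\epsilon$. An algorithm *solves* an instance if it returns such a point with probability at least $2/3$.

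### 3.3 Randomized Smoothing

Set $\alpha=\epsilon/100$, $\rho=\delta/2$ and $r=\rho\alpha/L$. Consider a center $x$, a vector $v$ with $\|v\|\le1$, and a matrix $\Sigma\succeq I/(2d)$ of trace one. For a Lipschitz function $e$, define

$$X=x+U\rho v+r\Sigma^{1/2}Z,\qquad\nabla_\Sigma e=\mathbb E\nabla e(X),$$

where $U\sim\mathrm{Unif}[0,1]$ and $Z\sim N(0,I)$ are independent. Gaussian integration by parts and Bessel's inequality give

$$r\Sigma^{1/2}\nabla_\Sigma e=\mathbb E[e(X)Z],\qquad\|\Sigma^{1/2}\nabla_\Sigma e\|\le\frac{\sup|e|}r,\qquad\|\nabla_\Sigma e\|\le\frac{\sqrt{2d}\sup|e|}r.\tag2$$

These relations also hold for complex-valued $e$.

### 3.4 The Shattering Index

The following definition specializes fat-shattering [18] to the translates of one function.

**Definition 3.3.** Points $z_1,\dots,z_n$ in the unit ball of $\mathbb R^m$ are *$(\gamma,\Lambda)$-shattered* if there are a scale $t>0$, levels $\mu_i\in\mathbb R$, and points $(y_s)_{s\in\{\pm1\}^n}$ in a common ball of radius $\Lambda$, such that

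$$s_i\big(h_t(y_s+z_i)-\mu_i\big)\ge\gamma\qquad\text{for all }s\text{ and }i.$$

For $\Lambda\ge1$, the *shattering index* $V(d,\Lambda)$ is the supremum of $\gamma^2n$ over such configurations with $n\le d$ and $0<\gamma\le1$. It is zero if there are none.

**Definition 3.4.** The loss is *regular* if $\partial h$ is a singleton almost everywhere. It is a *ridge mixture* if $h(y)=\mathbb E_\xi\psi_\xi(\langle\theta_\xi,y\rangle)$, where each $\psi_\xi:\mathbb R\to\mathbb R$ is 1-Lipschitz and $\mathbb E\theta_\xi\theta_\xi^\top\preceq2I$.

Convex losses and semialgebraic losses, including ReLU networks, are regular.

## 4 Algorithms for Nonconvex Nonsmooth SCO

We present one method with two gradient estimators, and then state their guarantees.

### 4.1 The Algorithms

By (2), an error of size $\eta$ in the inner value can shift the smoothed gradient by about $\sqrt d\,\eta/r$. We allow such shifts, but ask the estimator to report the directions in which they can occur.

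**Definition 4.1.** A *certified estimator of width $W$* takes $(x,v,\Sigma)$ and returns a vector $\hat u$ and a matrix $0\preceq Q\preceq WI$ such that, conditionally on the past,

$$\mathbb E\operatorname{tr}(Q\Sigma)\le\alpha^2,\qquad\mathbb E\operatorname{dist}\big(\nabla_\Sigma\Phi-\hat u,\ \mathcal E(Q)\big)\le\alpha.$$

The trace condition says that the long axes of the ellipsoid currently receive little smoothing. Algorithm 1 moves variance toward them.

> **Algorithm 1: Adaptive-covariance compositional method**
>
> Set $S=\lceil R/(\rho\alpha)\rceil$, $T_1=\lceil L^2/\alpha^2\rceil$ and $T_2=\lceil W\alpha^{-2}\log d\rceil$.
>
> For each stage $s=0,\dots,S-1$:
>
> 1. Set $v_1=0$.
> 2. For $i=1,\dots,T_1$:
>    - For $k=1,\dots,T_2$, let $P_k$ be $\exp(W^{-1}\sum_{l<k}Q_l)$ normalized to trace one. Set $\Sigma_k=(P_k+I/d)/2$, and obtain $(\hat u_k,Q_k)$ from the estimator at $(x_s,v_i,\Sigma_k)$.
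>    - Let $u_i$ be the projection of $T_2^{-1}\sum_k\hat u_k$ onto $\mathbb B_L(0)$.
>    - Let $v_{i+1}$ be the projection of $v_i-u_i/(L\sqrt{T_1})$ onto $\mathbb B_1(0)$.
> 3. Set $x_{s+1}=x_s+\rho v_i$, with $i$ uniform in $\{1,\dots,T_1\}$.
>
> Return $x_s$, with $s$ uniform in $\{0,\dots,S-1\}$.

Our gradient-free estimator uses an *anchor* $\bar y$. This is an estimate of $g(x_s)$ to accuracy $\eta$, computed once per stage. The estimator encloses the effects of all anchor errors in

$$\mathcal Z=\{z:\ z_0=0,\ \|z\|\le\eta,\ \max\nolimits_j\|z_j\|\le\sqrt d\,\eta\}.$$

The parameters $\eta$ and $M$ are set in Appendix B.

> **Algorithm 2: Gradient-free estimator**
>
> 1. Draw $M$ independent copies $(X_l,Z_l)$ of $(X,Z)$.
> 2. Let $\hat Y_l$ be $\bar y$ plus the average of $G(X_l;\zeta)-G(x;\zeta)$ over $M$ fresh samples.
> 3. Set
> $$\hat u=\frac{\Sigma^{-1/2}}{rM}\sum_l\big(f(\hat Y_l)-f(\bar y)\big)Z_l,\qquad\hat q(z)=\frac{\Sigma^{-1/2}}{rM}\sum_l\big(f(\hat Y_l+z)-f(\hat Y_l)\big)Z_l.$$
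> 4. Find $0\preceq Q\preceq8G_g^2I$ with $\operatorname{tr}(Q\Sigma)\le\alpha^2$ and $\operatorname{dist}(\hat q(z),\mathcal E(Q))\le\alpha/4$ for all $z\in\mathcal Z$. If there is none, set $Q=0$.
> 5. Return $(\hat u,Q)$.

For ridge mixtures, Appendix C gives a first-order estimator with an explicit $Q$.

### 4.2 Convergence Analysis

We begin with the guarantee shared by both estimators.

**Proposition 4.2.** *Suppose Assumption 3.2 holds. In each stage, let the estimator be certified outside an event of probability at most $\alpha/L$ that is determined before the stage's first call. Then Algorithm 1 solves Problem (1).*

Applying this proposition to Algorithm 2 gives the general upper bound.

**Theorem 4.3.** *Suppose Assumptions 3.1 and 3.2 hold. For a sufficiently large $C$, set*

$$\Lambda=(CdG_g/\epsilon)^3,\qquad b=\Big(1+\frac{(1+V(d,\Lambda))L^2\sigma_0^2}{\delta^2\epsilon^4}\Big)\log^7\Lambda.$$

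*For every $J$ and $t$, Algorithms 1 and 2 solve Problem (1) with*

$$O\Big(\big(1+\tfrac R{\delta\epsilon}\big)\big(b+\mathrm{poly}(d,m,G_g/\epsilon)\big)\Big)$$

*zeroth-order queries. If the noise is additive, they can be run with $O(b)$ samples in total.*

For ridge mixtures, first-order access removes the remaining polynomial dependence on the dimensions.

**Theorem 4.4.** *Suppose Assumptions 3.1 and 3.2 hold and $h$ is a given ridge mixture. Then Problem (1) can be solved with*

$$\Big(1+\frac R{\delta\epsilon}\Big)\Big(1+\frac{\sigma_0^2}{G_g^2\delta^2}\Big)\,\mathrm{poly}(\log d,\ G_g/\epsilon)$$

*first-order queries, independently of $m$, $J$ and $t$.*

### 4.3 Discussion

Step 4 of Algorithm 2 makes no inner queries, but it may take exponential time. The method of Theorem 4.4 uses polynomially many standard matrix operations and scalar evaluations when the mixture is finite. Its polynomial in $\log d$ and $G_g/\epsilon$ has high degree, and we have not optimized it.

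Both theorems concern the Goldstein subdifferential of $\Phi$ itself, with no relaxation through a chain rule. Also, Assumption 3.1 bounds only the operator norm of the inner Jacobian. The Jacobian may have $d$ comparable singular values, so it does not identify a small subspace in which to smooth.

## 5 Lower Bounds

The index is necessary for each individual regular loss.

**Theorem 5.1.** *Let $h$ be regular, and let $\Lambda\ge1$, $N\ge1$ and $T\ge2$. Suppose*

$$V(d,\Lambda)\ge C\log T,\qquad L\ge C\epsilon,\qquad R\ge C\delta\epsilon,\qquad G_g\ge Cd^3\Lambda^2\epsilon.$$

*If a first-order algorithm with at most $N$ samples and $T$ queries solves every additive-noise instance with loss $h$ and these parameters, for all $J$ and $t$, then*

$$N\ge\frac{c\,V(d,\Lambda)\,\sigma_0^2}{\delta^2\epsilon^2\log T}.$$

Together, Theorems 4.3 and 5.1 give a characterization.

**Corollary 5.2.** *Fix $\delta,\epsilon,\sigma_0>0$, $L\ge C\epsilon$, $R\ge C\delta\epsilon$ and $a\in[0,1]$. For each $d$, take a regular loss with $m\le\mathrm{poly}(d)$. The following are equivalent.*

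1. *For every fixed $k\ge1$, the additive-noise instances with $G_g\le d^k$ can be solved, uniformly in $J$ and $t$, with $\tilde O(d^a)$ samples and $\mathrm{poly}(d)$ queries.*
2. *For every fixed $k\ge1$, we have $V(d,d^k)=\tilde O(d^a)$.*

*This holds for both zeroth-order and first-order queries.*

Indeed, Theorem 4.3 gives $2\Rightarrow1$. Under statement 1, Theorem 5.1 gives either $V=O(\log T)$ or $V=O(N\log T)$, which is statement 2.

For the usual norms, a large inner Lipschitz constant is not needed.

**Theorem 5.3.** *Let $h=\|\cdot\|_p$ with $2<p\le\infty$, and let $N\ge1$ and $T\ge2$. Suppose $G_g,L\ge C\epsilon$, $R\ge C\delta\epsilon$ and $\min\{m,d/\log T\}\ge C$. Every first-order algorithm that solves all additive-noise instances with at most $N$ samples and $T$ queries satisfies*

$$N\ge c\,\min\{m,\ d/\log T\}^{1-2/p}\,\frac{\sigma_0^2}{\delta^2\epsilon^2}.$$

*The hard instances have $J=O(\log T)$. The bound for $p=\infty$ also holds for $h(y)=\max_iy_i$.*

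## 6 Examples

We now evaluate the index for specific losses.

**Proposition 6.1.** *Let $\Lambda\ge\sqrt d$, and write $V=V(d,\Lambda)$.*

- *(a) Every loss satisfies $V\le\min\{d,\ m\log_2(1+\Lambda)\}$.*
- *(b) Every ridge mixture satisfies $V\le C\log d$. Examples are scalar losses, the normalized norms $m^{1/2-1/p}\|\cdot\|_p$ with $1\le p\le2$, and two-layer networks $a^\top\psi(Ay+b)$ with a 1-Lipschitz activation and $\|a\|\|A\|_{\rm op}\le1$.*
- *(c) For $\|\cdot\|_p$ with $2<p\le\infty$,*
$$c\min\{d,m\}^{1-2/p}\le V\le C_p\,d^{1-2/p}\log^2d.$$
*The bounds for $p=\infty$ also hold for the maximum.*
- *(d) For some $m=O(d)$, there is a norm with $0.9\|y\|_2\le h(y)\le\|y\|_2$ and $V\ge d/200$.*

Combining this proposition with Theorems 4.3, 4.4 and 5.3 locates a transition at $p=2$. For the query lower bound, note that an algorithm uses no more samples than queries.

**Corollary 6.2.** *Fix $p$, $\delta,\epsilon,\sigma_0>0$, $G_g,L\ge C\epsilon$ and $R\ge C\delta\epsilon$. Let $d\le m\le\mathrm{poly}(d)$, and let $h$ be the $\ell_p$ norm scaled to have Lipschitz constant one.*

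- *If $1\le p\le2$, the first-order query complexity is polylogarithmic in $d$.*
- *If $2<p\le\infty$, it is $\tilde\Omega(d^{1-2/p})$. Under additive noise, the sample complexity of polynomial-query algorithms is $\tilde\Theta(d^{1-2/p})$.*

## 7 Conclusion

Under additive noise and polynomial bounds on the queries and the inner Lipschitz constant, a shattering index determines how many samples a regular loss needs as the dimension grows. Learning the smoothing covariance attains this dependence. For ridge mixtures, it also gives polylogarithmic first-order complexity under general noise.

Our sample bounds differ by a factor $(L/\epsilon)^2$, besides logarithms and the range $\Lambda$, so the optimal dependence on $\epsilon$ remains open. So does a characterization of the total query complexity for every loss under general noise.

---

Appendix A states two known results and proves Proposition 4.2. Appendices B and C analyze the two estimators. Appendix D proves the lower bounds, and Appendix E treats the examples.

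## A Supporting Lemmas

**Lemma A.1** ([16, Theorem 1]). *Let $\mathcal F$ be a class of functions bounded by one, and let $\mathrm{fat}_\gamma(\mathcal F)$ be the largest size of a set that it shatters with margin $\gamma$. For every probability measure $\nu$ and $0<\gamma<1$, the $\gamma$-covering number of $\mathcal F$ in $L^2(\nu)$ is at most $(2/\gamma)^{C\,\mathrm{fat}_{c\gamma}(\mathcal F)}$.*

**Lemma A.2** ([19]). *For $0<\beta\le1/2$, the mean of a Euclidean random vector with variance at most $\sigma_0^2$ can be estimated within $\eta$, with probability $1-\beta$, from $O((1+\sigma_0^2/\eta^2)\log(1/\beta))$ samples.*

### A.1 Proof of Proposition 4.2

Consider one innermost loop, and suppose the estimator is certified. We have $e^{Q/W}\preceq I+(e-1)Q/W$. By the Golden–Thompson inequality, round $k$ increases $\log\operatorname{tr}\exp(W^{-1}\sum_lQ_l)$ by at most $(e-1)\operatorname{tr}(P_kQ_k)/W$. Hence

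$$\Big\|\sum_kQ_k\Big\|\le W\log d+(e-1)\sum_k\operatorname{tr}(P_kQ_k).$$

Since $P_k\preceq2\Sigma_k$, the average $\bar Q$ of the $Q_k$ satisfies $\mathbb E\|\bar Q\|\le5\alpha^2$. An average of points $q_k\in\mathcal E(Q_k)$ lies in $\mathcal E(\bar Q)$, so its norm is at most $\|\bar Q\|^{1/2}$.

Let $u_i^*=T_2^{-1}\sum_k\nabla_{\Sigma_k}\Phi$, which lies in $\mathbb B_L(0)$. On the exceptional event, $\|u_i-u_i^*\|\le2L$. Therefore

$$\mathbb E\|u_i-u_i^*\|\le(1+\sqrt5)\alpha+2\alpha\le6\alpha.\tag3$$

The offset $o=r\Sigma^{1/2}Z$ satisfies $\mathbb E\|o\|\le r$. Integrating along the segment gives $\rho\langle\nabla_\Sigma\Phi,v\rangle=\mathbb E[\Phi(x+\rho v+o)-\Phi(x+o)]$. Also, $X\notin\mathbb B_\delta(x)$ with probability at most $r/\rho=\alpha/L$. Consequently,

$$\frac{\Phi(x_s+\rho v_i)-\Phi(x_s)}\rho\le\langle u_i^*,v_i\rangle+2\alpha,\qquad\operatorname{dist}(u_i^*,\partial_\delta\Phi(x_s))\le2\alpha.\tag4$$

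The regret bound for projected online gradient descent gives

$$\frac1{T_1}\sum_i\langle u_i,v_i\rangle\le-\Big\|\frac1{T_1}\sum_iu_i\Big\|+\alpha.$$

Combining this with (3), (4) and the convexity of $\partial_\delta\Phi(x_s)$, we obtain

$$\mathbb E[\Phi(x_{s+1})-\Phi(x_s)]/\rho\le17\alpha-\mathbb E\operatorname{dist}(0,\partial_\delta\Phi(x_s)).$$

Summing over the stages shows that the expected distance at the output is at most $18\alpha<\epsilon/3$. Markov's inequality completes the proof. ∎

## B Convergence Analysis of the Gradient-Free Estimator

Write $V=V(d,\Lambda)$ and $\ell=\log\Lambda$. For a small constant $c$, set

$$\eta=\frac{c\,r\alpha}{\sqrt{1+V}\,\ell^3}.$$

Because $V\le d$, taking the constant in $\Lambda$ large ensures $\Lambda\eta\ge\sqrt d\,G_g\delta$.

Fix the center $x$ and its anchor $\bar y$. Define

$$\tilde g(x')=\bar y+g(x')-g(x),\qquad q(z)=\nabla_\Sigma\big[f(\tilde g(\cdot)+z)-f(\tilde g(\cdot))\big].$$

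The function in brackets is $2G_g$-Lipschitz, so $\|q(z)\|\le2G_g$. The next lemma converts the shattering bound into an ellipsoid.

**Lemma B.1.** *There is a matrix $0\preceq Q\preceq8G_g^2I$ with $q(\mathcal Z)\subset\mathcal E(Q)$ and $\operatorname{tr}(Q\Sigma)\le\alpha^2$.*

*Proof.* **Step 1: one copy of the loss.** Let $n\le d$, let $z_1,\dots,z_n\in\mathbb R^m$ have norm at most $\beta$, and let $\mathcal B$ be a ball of radius at most $\Lambda\beta$. For independent standard Gaussians $Z_i$, we claim that

$$\mathbb E\sup_{y\in\mathcal B}\Big|\sum_iZ_i\big(h_t(y+z_i)-h_t(y)\big)\Big|\le C\beta\sqrt{n(1+V)}\,\ell^{3/2}.\tag5$$

By changing $t$, we may assume $\beta=1$. Fix $n^{-1/2}\le\gamma\le1$. Split $\mathcal B$ into at most $5\Lambda/\gamma$ parts, on each of which $h_t$ is within $\gamma/2$ of a constant $a$.

On one part, the functions $h_t(y+\cdot)-a$ on $\{z_i\}$ are bounded by two, and they are within $\gamma/2$ of the increments in (5). By Definition 3.3, their fat-shattering dimension at any margin $\gamma'\le1$ is at most $V/\gamma'^2$. Lemma A.1 therefore bounds the logarithm of the $\gamma$-covering number of all the increments, in the empirical $L^2$ metric, by $C(1+V)\ell/\gamma^2$. Dudley's entropy integral, truncated at $n^{-1/2}$, gives (5).

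**Step 2: orthonormal directions.** Let $w_1,\dots,w_n\in\mathbb R^d$ be orthonormal, and let $z^1,\dots,z^n\in\mathcal Z$. We claim that

$$\sum_i\langle r\Sigma^{1/2}q(z^i),w_i\rangle\le B\sqrt n,\qquad B=C\eta\sqrt{1+V}\,\ell^2.\tag6$$

Put $Z_i=\langle Z,w_i\rangle$ and $Y_j=\tilde g_j(X)$. By (2), the left side equals

$$\frac1J\sum_j\mathbb E\sum_iZ_i\big(h_t(Y_j+z_j^i)-h_t(Y_j)\big).$$

Let $\beta_j^2=\sum_i\|z^i_j\|^2$. Its average over $j$ is at most $n\eta^2$.

Since $\mathbb E\|X-x\|^2\le\delta^2$, the events $\|Y_j-\bar y_j\|>\Lambda\eta$ have average probability at most $1/d$. By Cauchy–Schwarz, they contribute at most $d^{-1/2}n\eta\le\sqrt n\,\eta$.

Outside these events, fix $j$ and group the indices $i$ by the least integer $l\ge0$ with $\|z_j^i\|\le2^l\eta$. There are $O(\ell)$ groups. Their sizes $n_l$ satisfy

$$\sum_l2^l\eta\sqrt{n_l}\le C\sqrt\ell\,(n\eta^2+\beta_j^2)^{1/2}.$$

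Apply (5) to each group, with $\mathcal B=\mathbb B_{\Lambda\eta}(\bar y_j)$, and average over $j$. This proves (6).

**Step 3: the ellipsoid.** The set $\mathcal P=r\Sigma^{1/2}q(\mathcal Z)$ is compact. For $n=1,\dots,d$, choose a point of $\mathcal P$ whose distance $d_n$ from $\operatorname{span}(w_1,\dots,w_{n-1})$ is largest. Let $w_n$ be its normalized residual, or any unit vector orthogonal to this span if $d_n=0$.

The distances are nonincreasing, so (6) gives $nd_n\le B\sqrt n$. With $H=\sum_{n\le d}1/n$, every $u\in\mathcal P$ thus satisfies

$$\sum_ii\langle u,w_i\rangle^2=\sum_n\sum_{i\ge n}\langle u,w_i\rangle^2\le\sum_nd_n^2\le B^2H.$$

Hence $\mathcal P\subset\mathcal E(A)$ for $A=B^2H\sum_ii^{-1}w_iw_i^\top$. The matrix $Q'=r^{-2}\Sigma^{-1/2}A\Sigma^{-1/2}$ then satisfies $q(\mathcal Z)\subset\mathcal E(Q')$ and

$$\operatorname{tr}(Q'\Sigma)=B^2H^2/r^2\le\alpha^2/2.$$

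Finally, set $Q=2\big(Q'^{-1}+I/(4G_g^2)\big)^{-1}$. Then $q(z)^\top Q^{-1}q(z)\le1$ on $\mathcal Z$. Moreover, $Q\preceq2Q'$ and $Q\preceq8G_g^2I$. ∎

### B.1 Proof of Theorem 4.3

By Lemma A.2, $O(b)$ samples give an anchor for which $z^*=g(x)-\bar y$ has norm at most $\eta$, except with probability $\alpha/L$. Condition on such an anchor, and note that $g=\tilde g+z^*$.

Obtain $z\in\mathcal Z$ from $z^*$ by zeroing the coordinate $z_0^*$ and every block of norm greater than $\sqrt d\,\eta$. The first change shifts the objective by a constant. The second changes it by at most $\eta/\sqrt d$ everywhere. By (2),

$$\|\nabla_\Sigma\Phi-\nabla_\Sigma(f\circ\tilde g)-q(z)\|\le\sqrt2\,\eta/r\le\alpha/4.\tag7$$

Next, define the sampling error

$$\Delta=\|\hat u-\nabla_\Sigma(f\circ\tilde g)\|+\sup_{z\in\mathcal Z}\|\hat q(z)-q(z)\|.$$

We bound its expectation in three steps, using $\|\Sigma^{-1/2}\|\le\sqrt{2d}$.

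- We have $\mathbb E\|\hat Y_l-\tilde g(X_l)\|^2\le G_g^2\delta^2/M$. Replacing $\hat Y_l$ by $\tilde g(X_l)$ therefore costs at most $CdG_g\delta/(r\sqrt M)$.
- After this replacement, both estimates are unbiased by (2). The standard deviation of $\hat u$ is at most $CdG_g\delta/(r\sqrt M)$.
- For $\hat q$, fix a block $j$ and a coordinate $a$ of $Z$. The function $Z_a(h_t(Y_j+z_j)-h_t(Y_j))$ vanishes at $z_j=0$ and is $|Z_a|$-Lipschitz on a ball of radius $\sqrt d\,\eta$ in $\mathbb R^m$. By symmetrization and Dudley's bound, its expected uniform sampling error is at most $C\eta\sqrt{dm/M}$.

Summing over coordinates and averaging over blocks gives

$$\mathbb E\Delta\le\frac{C(dG_g\delta+d^2\sqrt m\,\eta)}{r\sqrt M}.$$

Thus some $M=\mathrm{poly}(d,m,G_g/\epsilon)$ ensures $\mathbb E\Delta\le\alpha^2/(40G_g)$.

If $\Delta\le\alpha/4$, Lemma B.1 shows that Step 4 of Algorithm 2 is feasible. By (7), the distance from $\nabla_\Sigma\Phi-\hat u$ to $\mathcal E(Q)$ is then at most $3\alpha/4$. Otherwise this distance is at most $2G_g+\Delta$, which contributes at most $\alpha/4$ in expectation by Markov's inequality.

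The estimator is therefore certified with width $8G_g^2$, and Proposition 4.2 gives the query bound. With additive noise, one sample gives every difference $g(x')-g(x)$ exactly. The first anchor can then be carried to all later stages with the same error, so no further samples are needed. ∎

## C Convergence Analysis for Ridge Mixtures

We prove Theorem 4.4 by constructing a certified estimator. Rescale $x$ so that $G_g=1$.

Absorbing $j$ and $t$ into $\xi$, write $f(y)=y_0+\mathbb E_\xi\psi_\xi(\langle\lambda_\xi,y\rangle)$, where $\mathbb E_\xi\langle\lambda_\xi,y\rangle^2\le2\|y\|^2$. For a linear map $A$ into the inner space and scalars $c_\xi$, Cauchy–Schwarz gives

$$\|\mathbb E_\xi c_\xi A^*\lambda_\xi\|\le\sqrt2\,\|A\|\,(\mathbb E_\xi c_\xi^2)^{1/2}.\tag8$$

Choose large constants $C_1,C_2,C_3$ in this order, and set

$$K=\Big\lceil\log_2\frac{4\sqrt d}\alpha\Big\rceil,\quad\kappa=\frac{C_2K^3}{\alpha^3},\quad M=\frac{C_1K\kappa}\alpha,\quad n=\lceil\kappa^2\rceil,\quad b=\Big\lceil\frac{C_3K^2\kappa^2}{\alpha^2}\Big(1+\frac{\sigma_0^2}{r^2}\Big)\Big\rceil.$$

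The symbols $M$ and $b$ have these meanings only in this appendix.

### C.1 Decomposition and Estimator

For $0\le k\le K$, put $r_k=2^{-k}r$ and $\tau_k=r_k/\kappa$. Let $\psi_\xi^k$ be the convolution of $\psi_\xi$ with $\mathrm{Unif}[-\tau_k,\tau_k]$. Its derivative is $\tau_k^{-1}$-Lipschitz. For $k\ge1$, the difference $\chi^k_\xi=\psi_\xi^k-\psi_\xi^{k-1}$ satisfies

$$|\chi_\xi^k|\le3\tau_k,\qquad|(\chi_\xi^k)'|\le2,\qquad\operatorname{Lip}((\chi_\xi^k)')\le2/\tau_k.\tag9$$

With $a_\xi=\langle\lambda_\xi,g\rangle$, define

$$u^0=\nabla_\Sigma[g_0+\mathbb E_\xi\psi_\xi^0(a_\xi)],\qquad u^k=\nabla_\Sigma[\mathbb E_\xi\chi_\xi^k(a_\xi)].$$

Since $|\psi_\xi-\psi_\xi^K|\le\tau_K$, inequality (2) gives

$$\Big\|\nabla_\Sigma\Phi-\sum_{k=0}^Ku^k\Big\|\le\alpha/2.\tag{10}$$

Let $\hat g$ be the average of $b$ fresh components, and put $\hat a_\xi=\langle\lambda_\xi,\hat g\rangle$. The average $\hat L$ of their Lipschitz constants satisfies $\mathbb E\hat L^2\le1$ and $\Pr(\hat L>2)\le1/b$. By Rademacher's theorem, Fubini's theorem and dominated convergence, the component Jacobians are unbiased at almost every point. At such a point, for every $y$ independent of the batch,

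$$\mathbb E\|(D\hat g-Dg)^*y\|^2\le\mathbb E\|y\|^2/b.\tag{11}$$

Let $\hat u$ be the average of $\nabla[\hat g_0+\mathbb E_\xi\psi_\xi^0(\hat a_\xi)]$ over $n$ independent copies of $X$. By (8) and (11),

$$\mathbb E\|\hat u-u^0\|\le C\Big(\frac1{\sqrt n}+\frac1{\sqrt b}+\frac{\sigma_0}{\tau_0\sqrt b}\Big).\tag{12}$$

The ellipsoid will enclose the remaining terms. For each $k\ge1$, draw $n$ centers $X_i'$ distributed as $x+U\rho v+(r^2-r_k^2)^{1/2}\Sigma^{1/2}Z$. Around each center, draw $n$ independent points $X_{il}\sim N(X_i',r_k^2\Sigma)$. Each $X_{il}$ has the law of $X$. Define

$$\hat D_{\xi il}=\frac{\hat a_\xi(X_{il})-\hat a_\xi(X_i')}{\tau_k},\qquad w_{\xi i}(\omega)=\frac1n\sum_le^{\mathrm i\omega\hat D_{\xi il}}\nabla\hat a_\xi(X_{il}),$$

and, for a sufficiently large absolute constant $C_0$ fixed before $C_1$,

$$Q^k=\frac{C_0M}n\sum_i\mathbb E_\xi\int_{\mathbb R}\frac{\omega^2}{(1+\omega^2)^2}\operatorname{Re}\big[w_{\xi i}(\omega)w_{\xi i}(\omega)^*\big]d\omega,\qquad Q=K\sum_{k=1}^KQ^k.$$

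The integrals are explicit, because $\int\omega^2(1+\omega^2)^{-2}e^{\mathrm i\omega s}d\omega=\frac\pi2(1-|s|)e^{-|s|}$.

We have $\mathbb E_\xi\nabla\hat a_\xi\nabla\hat a_\xi^\top\preceq2\hat L^2I$, so $\|Q\|\le\pi C_0K^2M\hat L^2$. Set $W=4\pi C_0K^2M$. The estimator returns $(\hat u,Q)$, except that it replaces $Q$ by zero if $\|Q\|>W$.

### C.2 Proof of Theorem 4.4

**The trace condition.** Condition on the batch, on $\xi$ and on $X_i'$. The mean of $w_{\xi i}(\omega)$ is $\tau_k/(\mathrm i\omega)$ times the Gaussian average of the gradient of a function of modulus one. By (2) at radius $r_k$,

$$\|\Sigma^{1/2}\mathbb Ew_{\xi i}(\omega)\|\le\frac1{\kappa|\omega|}.$$

The conditional variance of $\Sigma^{1/2}w_{\xi i}(\omega)$, averaged over $\xi$, is at most $2\hat L^2/n$. Integrating over $\omega$ gives

$$\mathbb E\operatorname{tr}(Q\Sigma)\le CK^2M(\kappa^{-2}+n^{-1})\le\alpha^2.$$

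**The distance condition.** Fix a smooth cutoff $\vartheta$ that equals one on $[-1,1]$ and is supported in $[-2,2]$. For the analysis only, define

$$\Theta_{\xi i}(s)=\tau_k^{-1}\chi_\xi^k\big(a_\xi(X_i')+\tau_ks\big)\,\vartheta(s/M),\qquad\tilde u^k=\frac1{n^2}\sum_{i,l}\mathbb E_\xi\Theta_{\xi i}'(\hat D_{\xi il})\nabla\hat a_\xi(X_{il}).$$

By (9), $\Theta_{\xi i}$ and its first two weak derivatives are bounded by an absolute constant. Its support has length at most $4M$, so Plancherel's identity gives $\int(1+\omega^2)^2|\widehat\Theta_{\xi i}(\omega)|^2d\omega\le CM$. Fourier inversion of $\Theta_{\xi i}'$ gives

$$\tilde u^k=\frac1{2\pi n}\sum_i\mathbb E_\xi\int\mathrm i\omega\,\widehat\Theta_{\xi i}(\omega)\,w_{\xi i}(\omega)\,d\omega.$$

By Cauchy–Schwarz, $\tilde u^k\in\mathcal E(Q^k)$. Hence $\sum_k\tilde u^k\in\mathcal E(Q)$ before the possible replacement of $Q$.

Define $D_{\xi il}$ like $\hat D_{\xi il}$, with $g$ in place of $\hat g$. Averaging over all randomness, including $\xi$,

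$$\mathbb ED_{\xi il}^2\le2\kappa^2,\qquad\mathbb E(\hat D_{\xi il}-D_{\xi il})^2\le2\kappa^2/b.$$

We transform $\tilde u^k$ into $u^k$ in four steps, and record the expected change in each.

1. Replace $\hat D$ by $D$. By (8), this costs $C\kappa/\sqrt b$.
2. Replace $\nabla\hat a_\xi$ by $\nabla a_\xi$. The coefficients are now independent of the batch, so (8) and (11) bound the cost by $C/\sqrt b$.
3. Replace $\Theta'_{\xi i}(D_{\xi il})$ by $(\chi_\xi^k)'(a_\xi(X_{il}))$. These agree when $|D_{\xi il}|\le M$, so (8) and Markov's inequality bound the cost by $C\kappa/M$.
4. Replace the result by its mean $u^k$. It is an average of $n$ independent bounded vectors, so the cost is $C/\sqrt n$.

The matrix $Q$ is replaced by zero only if $\hat L>2$. Since $\|\tilde u^k\|\le C\hat L$, this adds at most $CK/\sqrt b$ to the expected distance. Together with (10) and (12), these bounds give

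$$\mathbb E\operatorname{dist}(\nabla_\Sigma\Phi-\hat u,\mathcal E(Q))\le\frac\alpha2+\frac{C\sigma_0\kappa}{r\sqrt b}+CK\Big(\frac\kappa{\sqrt b}+\frac\kappa M+\frac1{\sqrt n}\Big)\le\alpha.$$

The estimator is certified, and each call makes $O(Kn^2b)$ queries. Applying Proposition 4.2 and undoing the rescaling proves the theorem. ∎

## D Proofs of the Lower Bounds

An *$(n,\gamma,\Gamma)$-gadget* consists of a scale $t$, points $z_1,\dots,z_n$ in the unit ball, and a map $Y:[-1,1]^n\to(\mathbb R^m)^{J_0}$, with two properties. First, $Y$ is $\Gamma$-Lipschitz for the root-mean-square norm over blocks. Second, for each $i$, the function

$$s\longmapsto\frac1{J_0}\sum_jh_t(Y_j(s)+z_i)-\gamma s_i$$

is $\gamma/100$-Lipschitz. Thus the shift $z_i$ switches on a slope in coordinate $i$.

We write $\mathrm{clip}_\tau$ for coordinatewise projection onto $[-\tau,\tau]$.

**Lemma D.1.** *Let $k$ be the least multiple of four with $k\ge30\log(10(T+1))$. Suppose there is an $(n,\gamma,\Gamma)$-gadget with $n\ge40000$ and $kn\le d$. Let $L\ge C\epsilon$, $R\ge C\delta\epsilon$ and $G_g\ge C\epsilon(1+\Gamma/\gamma)$. Then solving all additive-noise instances with $J=kJ_0$, using at most $N\ge1$ samples and $T$ first-order queries, requires*

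$$N\ge c\gamma^2n\sigma_0^2/(\delta\epsilon)^2.$$

*Proof.* We treat $\delta=1$ and $\epsilon=1/10$. The general case follows by replacing $G(x;\zeta)$ with $10\delta\epsilon\,G(x/\delta;\zeta)$ and multiplying the outer scale by $10\delta\epsilon$.

**Construction.** Take $x_0=0$, use only $kn$ coordinates, and write $x=(x_1,\dots,x_k)$ with $x_b\in\mathbb R^n$. Choose independent uniform hidden indices $i_b\in\{1,\dots,n\}$, and write $x_b^*=x_{b,i_b}$. Set $D=200$, $\tau=6D/\sqrt{kn}$ and $\eta=\tau\sqrt k/\gamma$. Define

$$A(x)=\min_{I\subset\{1,\dots,k\},\,|I|=3k/4}\ \sum_{b\in I}(x_b^*-\tau)_+,\qquad G_0(x;\zeta)=\max\Big\{\frac{A(x)-A(-x)}{\sqrt k},\ 4(\|x\|-D)\Big\}.$$

Let $\zeta$ be Bernoulli with mean $\pi_0=1/(10N)$. The other blocks are

$$G_{b,j}(x;\zeta)=\eta\,Y_j\big(\mathrm{clip}_\tau(x_b)/\tau\big)+\frac\zeta{\pi_0}\,\eta z_{i_b}.$$

Use the outer scale $\eta t$. The outer function does not depend on the hidden indices.

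The components are $(4+\Gamma/\gamma)$-Lipschitz. The noise is additive, with variance at most $10N\eta^2=360ND^2/(\gamma^2n)$. This is at most $\sigma_0^2$ if the claimed bound on $N$ fails.

By the gadget property, $\Phi$ differs by a $1/100$-Lipschitz function from

$$\Phi_0(x)=G_0(x)+\frac1{\sqrt k}\sum_b\mathrm{clip}_\tau(x_b^*).$$

Hence $\Phi$ is 6-Lipschitz, and $\Phi(x)\ge\Phi(0)$ when $\|x\|\ge2D$. Its initial gap is therefore at most $12D$.

**Stationary points.** Call $x$ *revealing* if $\|x\|\le2D$ and $|x_b^*|\ge\tau$ for at least $k/4$ blocks. We show that every $(1,1/10)$-Goldstein stationary point is revealing.

For a set $I$ of blocks, let $u_I$ equal $k^{-1/2}$ on their hidden coordinates and zero elsewhere. We have $|A(x')-A(-x')|\le\sqrt k\|x'\|$, and each of the two trimmed sums omits $k/4$ blocks. At almost every $x'$, the gradient of $\Phi_0$ therefore has one of two forms:

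1. $u_I$ with $|I|\ge k/2$, which occurs only if $\|x'\|\le4D/3$.
2. $4x'/\|x'\|+u_I$, which occurs only if $\|x'\|\ge4D/5$.

Let $x$ be nonrevealing, and let $x'\in\mathbb B_2(x)$. Put $\hat x=x/\|x\|$, with $\hat x=0$ if $x=0$. Whenever form 2 occurs, $\langle x'/\|x'\|,\hat x\rangle\ge0.99$.

If $\|x\|>2D$, only form 2 occurs, and its inner product with $\hat x$ exceeds two.

Otherwise, the set $I_0=\{b:|x_b^*|<\tau\}$ has more than $3k/4$ elements. Put $w=u_{I_0}+\hat x/8$, so that $\|w\|\le9/8$. Form 1 has inner product at least $1/4-1/8$ with $w$. For form 2, we have $|\langle x',u_{I_0}\rangle|\le\tau\sqrt k+2\le8$, so the inner product is at least

$$-\frac{4\cdot8}{160}+\frac{3.96-1}8>\frac18.$$

In either case, one unit vector has inner product at least $1/9-1/100>1/10$ with $\nabla\Phi$ almost everywhere on $\mathbb B_2(x)$. Null sets may be omitted when forming Clarke subdifferentials. Hence $x$ is not stationary.

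**Indistinguishability.** In a neighborhood of any nonrevealing point, $G_0=4(\|x\|-D)_+$. Consider the reference oracle that uses this formula everywhere and sets $\zeta=0$. An algorithm's queries and output under this oracle are independent of the hidden indices.

A fixed point with $\|x\|\le2D$ has at most $kn/9$ coordinates of magnitude at least $\tau$. By Hoeffding's inequality, it is revealing with probability at most $e^{-2k(1/4-1/9)^2}\le e^{-k/30}$.

Except with probability $N\pi_0+(T+1)e^{-k/30}\le1/5$, all samples are zero and no point of the reference run is revealing. The actual run then coincides with the reference run, and its output is not stationary. So the algorithm fails for some choice of hidden indices. ∎

**Lemma D.2.** *If $h$ is regular and $n$ points are $(\gamma,\Lambda)$-shattered, with $\gamma\le1\le\Lambda$, then there is an $(n,\ \gamma/2,\ 400n^2\Lambda^2/\gamma)$-gadget.*

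*Proof.* The convex hull of the vectors $(h_t(y_s+z_i)-\mu_i)_i$ has support function at least $\gamma\|\cdot\|_1$. It therefore contains $[-\gamma,\gamma]^n$. So for each vertex $s$ there is a random point $\tilde y_s$, taking values among the $y_{s'}$, such that

$$\mathbb Eh_t(\tilde y_s+z_i)=\mu_i+\gamma s_i\qquad\text{for all }i.$$

Extend $s\mapsto\tilde y_s$ multilinearly to the cube. The extension $\tilde y$ stays in the ball of radius $\Lambda$ and is $\Lambda\sqrt n$-Lipschitz.

Set $\beta=\gamma/(400n^{3/2}\Lambda)$. Independently, draw $\omega$ uniformly from $[-2,2]^n$ and $\upsilon$ uniformly from the unit ball of $\mathbb R^m$. Define

$$Y(s)=\tilde y\big(\mathrm{clip}_\beta(s+\omega)/\beta\big)+\beta\upsilon,\qquad\Psi_i(s)=h_t(Y(s)+z_i).$$

Every realization of $Y$ has the required Lipschitz constant. For $s\in[-1,1]^n$,

$$\partial_l\,\mathbb E\Psi_i(s)=\tfrac14\big(\mathbb E[\Psi_i(s)\mid\omega_l=2]-\mathbb E[\Psi_i(s)\mid\omega_l=-2]\big).$$

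In these two terms, coordinate $l$ of the argument of $\tilde y$ is $1$ and $-1$, respectively. Its other coordinates are all signs, except with probability at most $n\beta/2$. When they are signs, the expected difference is within $2\beta$ of $2\gamma\mathbf 1_{l=i}$. Otherwise its magnitude is at most $2\Lambda$. Therefore

$$\|\nabla\mathbb E\Psi_i(s)-\tfrac\gamma2e_i\|\le n^{3/2}\beta\Lambda=\gamma/400.$$

It remains to replace the expectation by a finite average. Fix $s$. Almost surely, $Y$ is smooth near $s$. By regularity and the presence of $\upsilon$, each $\partial h_t(Y(s)+z_i)$ is almost surely a singleton. The chain rule and upper semicontinuity of the Clarke subdifferential show that

$$o_\varrho(s)=\max_i\ \sup\{\|q-\nabla\Psi_i(s)\|:q\in\partial\Psi_i(s'),\ \|s'-s\|<\varrho\}$$

tends to zero almost surely as $\varrho\downarrow0$. This quantity is bounded, so some $\varrho(s)>0$ has $\mathbb Eo_{\varrho(s)}(s)<\gamma/800$.

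Cover the cube by finitely many of the corresponding balls. At each center, apply the law of large numbers to $o_{\varrho(s)}(s)$ and to $\nabla\Psi_i(s)$, whose mean is $\nabla\mathbb E\Psi_i(s)$. We obtain finitely many copies $Y_1,\dots,Y_{J_0}$ such that, for every $i$, the averaged gradient is within $\gamma/200$ of $\frac\gamma2e_i$ almost everywhere on the cube. These copies form the gadget. ∎

### D.1 Proof of Theorem 5.1

Write $V=V(d,\Lambda)$. Choose a shattered configuration of size $n_0\le d$ with $\gamma^2n_0\ge V/2$. With $k$ as in Lemma D.1, keep $n=\lfloor n_0/k\rfloor$ of its points.

The hypothesis $V\ge C\log T$ gives $n\ge40000$, $\gamma^2\ge1/d$ and $\gamma^2n\ge V/(4k)$. Lemma D.2 supplies a gadget whose Lipschitz constant is at most $800d^3\Lambda^2$ times its slope. Lemma D.1 now gives the result. ∎

### D.2 Proof of Theorem 5.3

Take $n=\min\{m,\lfloor d/k\rfloor\}$, $\gamma=n^{-1/p}/400$, $J_0=1$, $z_i=e_i$ and $Y(s)=\gamma s$, padded with zeros. For the maximum and for $p=\infty$, we have $h(\gamma s+e_i)=1+\gamma s_i$ exactly.

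For $2<p<\infty$, put $y=\gamma s+e_i$. Then $y_i\ge1/2$ and $\sum_{l\ne i}|y_l|^p\le400^{-p}$. Hence

$$1-200^{-2}\le\partial_i\|y\|_p\le1,\qquad\Big(\sum_{l\ne i}(\partial_l\|y\|_p)^2\Big)^{1/2}\le\sqrt n\,(2\gamma)^{p-1}\le\frac1{200}.$$

In every case this is an $(n,\gamma,\gamma)$-gadget. Lemma D.1 completes the proof. ∎

## E Proof of Proposition 6.1

**(a)** The $2^n$ points $y_s$ are $2\gamma$-separated, so comparing volumes gives $n\le m\log_2(1+\Lambda/\gamma)$. For $\gamma\le1$, concavity gives $\gamma\log(1+\Lambda/\gamma)\le\log(1+\Lambda)$. The bound $V\le d$ holds by definition.

**An inequality used in (b) and (c).** For $b\in\mathbb R^n$ and independent uniform signs $s_i$, let

$$S_b(u)=\sum_is_i\mathbf 1\{u\text{ lies between }0\text{ and }b_i\}.$$

Let $b^*$ be the decreasing rearrangement of $|b|$. For $1\le q<\infty$, the Minkowski and Khintchine inequalities give

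$$\Big\|\int|S_b(u)|\,du\Big\|_{L^q}\le C_q\sum_ib_i^*(\sqrt i-\sqrt{i-1})\le C_q\sqrt{\log(2n)}\,\|b\|_2.\tag{13}$$

**(b)** Ridge mixtures are closed under changes of scale, so take $t=1$. Suppose $n+2$ points are shattered. Using opposite signs shows that any two levels differ by at most two.

Fix $s_{n+1}=-1$ and $s_{n+2}=1$. Then all the values $h(y_s)$ lie in an interval of length four. Averaging over the other signs gives

$$\gamma n\le2\sqrt n+\mathbb E\sum_{i\le n}s_i\big(h(y_s+z_i)-h(y_s)\big).$$

For one ridge, the last sum is at most $\int|S_b|$ with $b_i=\langle\theta_\xi,z_i\rangle$. Since $\mathbb E_\xi\|b\|_2\le\sqrt{2n}$, inequality (13) yields $\gamma^2n\le C\log(2n)$.

We next verify the examples. A scalar loss is a single ridge. For a two-layer network, choose unit $l$ with probability $a_l^2/\|a\|^2$. Let $\theta_l$ be $\|a\|^2/|a_l|$ times row $l$ of $A$, and let

$$\psi_l(u)=\frac{\|a\|^2}{a_l}\,\psi\Big(\frac{|a_l|u}{\|a\|^2}+b_l\Big).$$

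Each $\psi_l$ is 1-Lipschitz, and $\mathbb E\theta\theta^\top\preceq\|a\|^2A^\top A\preceq I$.

For $1\le p\le2$, there is a finite measure $\nu$ on the unit sphere with $\|y\|_p=\int|\langle\theta,y\rangle|\,d\nu$. This is immediate for $p=1$, and otherwise follows from a vector of independent symmetric $p$-stable variables. Symmetrize $\nu$ under signed permutations. Averaging over a Gaussian $y$ bounds its mass by $|\nu|\le\sqrt{\pi/2}\,m^{1/p}$. For $\theta\sim\nu/|\nu|$, the vector $m^{1/2-1/p}|\nu|\theta$ therefore has second moment at most $(\pi/2)I$, as required.

**(c)** For the lower bound, put $n=\min\{d,m\}$, $\gamma=n^{-1/p}/400$, $y_s=\gamma s$ and $z_i=e_i$. On sign vectors, $h(y_s+z_i)$ depends only on $s_i$. By the computation in Appendix D.2, its two values differ by at least $\gamma$. This gives the lower bound.

For the upper bound, we may assume $2<p<\infty$ and $\gamma\ge d^{-1/2}$. Shattering implies

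$$\mu_i\ge\gamma,\qquad|\mu_i-\mu_l|\le\|z_i-z_l\|_p\le\min\{2,\ \mu_i+\mu_l\}.$$

The levels thus occupy $O(\log d)$ dyadic intervals. Keep the largest group, with levels in $[\mu,2\mu]$. If it has at most two points, we are done. Otherwise, denote its size by $n+2$.

Translate so that $z_{n+1}=0$. Then $\|z_i\|_p\le\beta\triangleq\min\{2,4\mu\}$. Fix $s_{n+1}=-1$ and $s_{n+2}=1$. The norms $\|y_s\|_p$ are now at most $2\mu$ and lie in an interval of length $2\beta$. Moreover,

$$s_i\big(\|y_s+z_i\|_p^p-\mu_i^p\big)\ge\gamma\mu^{p-1}.$$

Define

$$\varphi(y,z)=|y+z|^p-|y|^p-|z|^p=p(p-1)\int_0^y\!\!\int_0^z|a+u|^{p-2}\,du\,da.$$

Summing over $i\le n$ and averaging over the signs gives

$$\gamma n\mu^{p-1}\le C_p\mu^{p-1}\sqrt n+\mathbb E\sum_j\sum_is_i\,\varphi(y_{s,j},z_{i,j}).\tag{14}$$

Let $S_j$ be the function $S_b$ for $b=(z_{i,j})_i$. Put $A_j=\int|S_j|$, $B_j=\int|u|^{p-2}|S_j(u)|\,du$ and $p'=p/(p-1)$. By the integral formula and Hölder's inequality, the double sum in (14) is at most

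$$C_p\sum_j\big(|y_{s,j}|^{p-1}A_j+|y_{s,j}|B_j\big)\le C_p\big(\mu^{p-1}\|A\|_p+\mu\|B\|_{p'}\big).$$

Apply (13) to $A_j$, and also to $B_j$ after the substitution $u\mapsto\operatorname{sgn}(u)|u|^{p-1}$. Since $p/2\ge1\ge p'/2$, we obtain

$$\mathbb E\|A\|_p\le C_p\sqrt{\log(2n)}\,\Big(\sum_i\|z_i\|_p^2\Big)^{1/2},\qquad\mathbb E\|B\|_{p'}\le C_p\sqrt{\log(2n)}\,\Big(\sum_i\|z_i\|_p^p\Big)^{1/p'}.$$

Because $\mu\beta^{p-1}\le C_p\mu^{p-1}$, inequality (14) gives $\gamma\le C_pn^{-1/p}\sqrt{\log(2n)}$. Accounting for the $O(\log d)$ groups proves $V\le C_pd^{1-2/p}\log^2d$.

**(d)** By Hoeffding's inequality and a union bound, there are $2^d$ unit vectors $y_s$ in dimension $O(d)$ whose pairwise inner products have magnitude at most $1/2$. Take orthonormal vectors $z_1,\dots,z_d$ in $d$ additional coordinates, and define

$$h(y)=\max\Big\{0.9\|y\|_2,\ \max_{(s,i):\,s_i=1}\frac{|\langle y_s+z_i,y\rangle|}{\sqrt2}\Big\}.$$

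This is a norm between $0.9\|y\|_2$ and $\|y\|_2$. The value $h(y_s+z_i)$ is $\sqrt2$ if $s_i=1$, and $0.9\sqrt2$ otherwise. So the $d$ points are shattered with margin $\sqrt2/20$, and $V\ge d/200$. ∎
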